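# The Exact Deadlock Threshold and Conditions for Recurrent Rendezvous in Multi-Agent Motivation Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson and Reverdy proposed a smooth controller under which each of $N\ge3$ agents alternates between visiting its own site and meeting the others. For all-to-all communication and identical gains, we find the exact gain at which deadlock loses stability. The formula holds for every value rate, in every dimension, and for all sites that differ from their mean. It gives a threshold strictly below the one previously reported. We then allow any strongly connected network, with generic sites, fast motivations and slow values. We assume also that either the value rates are well separated or the rendezvous task has a large enough weight. From almost every initial condition, the team then meets for a positive fraction of the time, and each agent visits its site for a positive fraction of the time, both to within a prescribed tolerance.

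## 1 Introduction

Imagine a team of robots, each tending an instrument at its own site. From time to time they must gather to pool their data. No schedule is imposed: each robot weighs the urgency of its two duties and moves accordingly. Such a team can fail in two ways. The robots may stall between their duties, which is called deadlock. They may also keep moving without ever being in one place at the same time.

Bringing agents together once is a classical problem in search theory and distributed control [1, 4]. For the recurrent problem, Thompson and Reverdy [12] used the Motivation Dynamics framework of Reverdy and Koditschek [8], in which a pitchfork bifurcation chooses between tasks. The framework builds on a model of honeybee decisions [5], and its single-agent limit cycles are studied in [7, 8, 9, 11]. Related mechanisms are used for group decisions [2] and for avoiding deadlock in congested navigation [13]. Those works do not address repeated meetings.

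To our knowledge, the strongest results on the rendezvous model are still those of [12]. They concern identical agents with sites on a regular polygon, motivation gain $\sigma$ and value rate $\lambda$. For $\lambda=\infty$, Theorem 3.7 there identifies a deadlock-breaking value $\sigma^*$ from one of the two factors of the characteristic polynomial. For finite $\lambda$, Theorem 3.8 uses the trace of the Jacobian to prove instability above a bound $\hat\sigma$. Theorem 3.10 assumes a conjectured attractor and shows that an orbit on it nearly repeats any degree of closeness that it has once achieved. It does not show that the agents ever come close.

We make two contributions. First, Theorem 3.2 gives the exact stability threshold $\sigma_c$ for identical, all-to-all agents, for every $\lambda\in(0,\infty]$ and all sites that differ from their mean. The factor left unexamined in [12] always becomes unstable first, so $\sigma_c<\sigma^*$. For three agents on the regular triangle with $\lambda=1$, the threshold is about $0.187$, whereas $\hat\sigma\approx3.68$.

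Second, we prove recurrence on any strongly connected network, with no hypothesis about attractors. For fast motivations and slow values, Theorem 4.5 shows that on almost every trajectory each agent keeps approximately completing both tasks. Theorem 4.7 shows that the whole team keeps approximately meeting if the sites are generic and one of two design conditions holds. One condition separates the agents' value rates and leaves the model of [12] unchanged. The other permits identical gains but requires a large enough rendezvous weight.

## 2 Preliminaries

Let $N\ge3$. Agent $k$ has a site $a_k\in\mathbb R^d$, a position $x_k\in\mathbb R^d$, a motivation $m_k\in(-1,1)$ and values $v_{k,1},v_{k,2}>0$. We write $\Omega$ for this state space and $X$ for the matrix with rows $x_k$. "Almost every" refers to Lebesgue measure.

The network is an irreducible row-stochastic matrix $W$. Given a rendezvous weight $\kappa>0$, put

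$$c_k=\sum_jW_{kj}x_j,\qquad \varphi_{k,1}=\tfrac12|x_k-a_k|^2,\qquad \varphi_{k,2}=\tfrac\kappa2|x_k-c_k|^2 .$$

With $p_k=(1+m_k)/2$, $q_k=1-p_k$ and gains $\sigma_k,\lambda_k>0$, the dynamics are

$$
\begin{aligned}
\dot x_k&=p_k(a_k-x_k)+q_k(c_k-x_k),\\
\dot m_k&=\sigma_k(1-m_k^2)(m_k+3\alpha_k),\qquad \alpha_k=\frac{v_{k,1}-v_{k,2}}{v_{k,1}+v_{k,2}},\\
\dot v_{k,i}&=\lambda_k(\varphi_{k,i}-v_{k,i}).
\end{aligned}\tag{1}
$$

The *standard model* is the case $W_{kj}=1/N$, $\kappa=N/(N-1)$, in which every $c_k$ is the centroid $c$. This is the system of [12], because $x_k-\frac1{N-1}\sum_{j\ne k}x_j=\frac N{N-1}(x_k-c)$.

We also use $w_k=\operatorname{artanh}m_k$ and $\beta_k=v_{k,1}/(v_{k,1}+v_{k,2})$, for which

$$\dot w_k=\sigma_k(m_k+3\alpha_k)=\sigma_k(m_k+6\beta_k-3).\tag{2}$$

**Lemma 2.1.** *Every solution starting in $\Omega$ stays in $\Omega$ for all $t\ge0$. Its positions and values are bounded, uniformly over compact sets of initial conditions. Each $x_k$ approaches the convex hull $\mathcal H$ of the sites.*

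*Proof.* Let $\theta_k=\operatorname{dist}(x_k,\mathcal H)$. Distance to $\mathcal H$ is convex, so $\dot\theta_k\le-\theta_k+q_k(W\theta)_k$ almost everywhere. Thus

$$\dot\theta=-(I-W)\theta-f,\qquad f_k\ge p_k(W\theta)_k\ge0 .$$

Let $\varpi$ be the positive stationary distribution of $W$. Then $\varpi^T\dot\theta=-\varpi^Tf$, so $\theta$ is bounded and $f$ is integrable. This bounds $X$, and hence $v$. Since $v_{k,i}(t)\ge v_{k,i}(0)e^{-\lambda_kt}$ and $|\dot w_k|\le4\sigma_k$, the solution exists in $\Omega$ for all $t\ge0$.

We have $e^{-(I-W)t}\to\mathbf 1\varpi^T$. Hence any solution of $\dot u=-(I-W)u+(\text{integrable})$ tends to a multiple of $\mathbf 1$. In particular, all $\theta_k$ have a common limit.

Suppose this limit is positive. Then each $p_k$ is integrable. As $\dot x_k=c_k-x_k+p_k(a_k-c_k)$, all agents converge to one point outside $\mathcal H$. Then $\alpha_k\to1$, and (2) gives $p_k\to1$, contradicting integrability. ∎

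## 3 The All-to-All Case

In this section we take the standard model with $\sigma_k=\sigma$ and $\lambda_k=\lambda\in(0,\infty]$. We put $\tau=1/\lambda$. The case $\lambda=\infty$ means the reduced system in which $v_{k,i}=\varphi_{k,i}$. The sites are arbitrary, except that none may equal their mean $\bar a$.

### 3.1 Deadlock

The function $(1+y)(1-y)^2/\big(y^2(2-y)\big)$ decreases strictly from $\infty$ to $0$ on $(0,1)$. It equals $1863/1225>3/2$ at $7/16$, and $1$ at $1/2$. Hence

$$(1+y)(1-y)^2=\kappa y^2(2-y)\tag{3}$$

has exactly one root $y\in(0,1)$, and $7/16<y<1/2$. This is the number $y^*$ of [12].

**Lemma 3.1.** *There is exactly one equilibrium $Z_*$ with all $|m_k|<1$. It has $p_k=y$ and $x_k=\bar a+y(a_k-\bar a)$.*

*Proof.* At an equilibrium $x_k-c=p_k(a_k-c)$, so

$$(v_{k,1},v_{k,2})=\tfrac12|a_k-c|^2\,(q_k^2,\ \kappa p_k^2).$$

For $\alpha_k$ to be defined we need $a_k\ne c$. The condition $m_k+3\alpha_k=0$ is then (3), so $p_k=y$. Averaging $x_k-c=y(a_k-c)$ over $k$ gives $c=\bar a$. Conversely, these values define an equilibrium. ∎

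Let $e_k=(a_k-\bar a)/|a_k-\bar a|$, and let $G$ be the matrix with entries $e_j\cdot e_k/N$. It is positive semidefinite, with trace $1$ and rank at most $d$. Its largest eigenvalue $g_{\max}$ therefore lies in $[1/d,1]$. Put

$$\sigma^*=\frac1{4y(1-y)},\qquad K=\frac23+\frac4{3y(1-y)} .$$

The bounds on $y$ give $6<K<6.1$. For $g\in[0,1]$, consider the equation

$$K\left[(1-g)\frac{1-\tau z}{1+z}+g\,\frac{y(y-\tau z)}{y^2+z}\right]=1+\tau^2z .\tag{4}$$

On $z\ge0$ the left side has negative derivative, starts at $K$ and has a nonpositive limit. So (4), which is at most cubic, has exactly one positive root $z=z(g)$. With this root, define $s_c(g)>0$ by

$$\frac1{s_c(g)}=\frac K{1+\tau^2z}\left[(1-g)\frac{1+\tau}{1+z}+g\,\frac{y(1+\tau y)}{y^2+z}\right].\tag{5}$$

We can now state the first main result.

**Theorem 3.2.** *Consider the standard model with $N\ge3$, identical gains, $\lambda\in(0,\infty]$ and $a_k\ne\bar a$ for all $k$. Put*

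$$\sigma_c=\sigma^*\,s_c(g_{\max}).$$

1. *If $\sigma<\sigma_c$, then $Z_*$ is locally exponentially stable. If $\sigma>\sigma_c$, its Jacobian has an eigenvalue with positive real part. At $\sigma_c$, eigenvalues cross the imaginary axis transversally at $\pm i\sqrt{z(g_{\max})}$.*
2. *The threshold decreases strictly with $g_{\max}$, and $\sigma_c<\sigma^*/(1+\tau)$.*
3. *If $\lambda<\infty$ and $\sigma>\sigma_c$, the initial conditions in $\Omega$ for which $X(t)$ converges form a null set.*

*Proof.* Put $s=\sigma/\sigma^*$. By Lemma A.1, apart from the negative numbers $-1,-y,-\lambda$, the eigenvalues at $Z_*$ are exactly the roots of

$$P(\mu;s,g)=(\mu-s)(\mu+1)(\mu+y)(1+\tau\mu)+sK\big(\mu+y-g(1-y)\mu\big),\tag{6}$$

where $g$ runs over the eigenvalues of $G$. By Lemma B.1, this polynomial is stable for $s<s_c(g)$, has a transversal crossing at $s_c(g)$, and has roots in the open right half-plane for all larger $s$. By Lemma B.2, $s_c$ is strictly decreasing and $s_c(0)\le1/(1+\tau)$. This proves parts 1 and 2.

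For part 3, suppose $X(t)\to X^\infty$, with centroid $c^\infty$. Since $\ddot X$ is bounded, $\dot X\to0$. Therefore $p_k(a_k-c^\infty)\to x_k^\infty-c^\infty$.

If $a_k\ne c^\infty$, then $p_k$ and $\alpha_k$ converge. The limit of $p_k$ is not $1$, since that would give $\alpha_k\to-1$ and $\dot w_k\to-2\sigma$. Similarly it is not $0$. So $w_k$ converges, the limit of $\dot w_k$ is zero, and $p_k\to y$ as in Lemma 3.1.

Thus $x_k^\infty-c^\infty=y(a_k-c^\infty)$, and this also holds when $a_k=c^\infty$. Averaging gives $c^\infty=\bar a$. No site equals $\bar a$, so the whole state tends to $Z_*$.

We now use the center-stable manifold theorem [10, Theorem III.7]. If a fixed point of a $C^1$ local diffeomorphism has a multiplier of modulus greater than one, then the points whose forward orbits stay in a small neighborhood of it lie in a $C^1$ disc of positive codimension. Apply this to the time-one map at $Z_*$. Every initial condition converging to $Z_*$ lies in one of countably many preimages of the disc, and each preimage is null. ∎

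### 3.2 The Regular Polygon

For sites on a regular polygon, $\frac1N\sum_ke_ke_k^T=\frac12I_2$. Hence $G$ has eigenvalues $\frac12,\frac12,0,\dots,0$. By part 2 of the theorem, no planar arrangement of $N$ sites has a larger threshold.

Perturbations that preserve the rotational symmetry correspond to $g=0$. When $\lambda=\infty$ we have $s_c(0)=1$, which recovers the crossing at $\sigma^*$ found in [12, Theorem 3.7]. However, the modes with $g=\frac12$, which move the centroid, are already unstable there. So $\sigma^*$ is not the value at which the full system loses stability.

For finite $\lambda$, the bound of [12, Theorem 3.8] is $\hat\sigma=2\sigma^*\big(\lambda+1-\frac{1-y}N\big)$. Part 2 gives

$$\hat\sigma/\sigma_c>2\left(\lambda+\tfrac23\right)\left(1+\tfrac1\lambda\right)>6 .$$

The ratio is unbounded both as $\lambda\to0$ and as $\lambda\to\infty$.

For $N=3$, evaluating (4) and (5) gives the following rounded values.

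| $\lambda$ | Value in [12] | Threshold $\sigma_c$ |
|---|---|---|
| $\infty$ | $\sigma^*=1.015$ | $0.811$ |
| $1$ | $\hat\sigma=3.68$ | $0.187$ |

The second row agrees with [12, Figure 3], which shows deadlock at $\sigma=0.1$ and none at $\sigma=0.3$.

## 4 The General Network Case

Instability of $Z_*$ does not imply that any task gets done. We now prove global statements for general $W$ and $\kappa$, with finite gains that may differ between agents.

For bounded functions of time, write

$$f\preceq g\quad\text{if}\quad\limsup_{T\to\infty}\frac1T\int_0^T(f-g)\,dt\le0 .$$

This relation is transitive and respects sums and positive multiples. A set of times has *lower density* at least $\eta$ if its indicator $f$ satisfies $\eta\preceq f$. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

### 4.1 Indecision

The next result extends the trace test of [12] from one equilibrium to almost all trajectories. Drawing almost-everywhere conclusions from the divergence is an idea familiar from Rantzer [6].

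**Theorem 4.1.** *For any sites and gains, almost every solution of (1) satisfies*

$$\sum_k\sigma_k(1-m_k^2)\preceq Nd+2\sum_k\lambda_k .\tag{7}$$

*Proof.* In the coordinates $(X,w,v)$, the divergence of the vector field is

$$\sum_k\big[\sigma_k(1-m_k^2)-d(1-q_kW_{kk})-2\lambda_k\big].$$

For an integer $j\ge1$, let $J_j$ be the Jacobian determinant of the time-$j$ map. By Liouville's formula, $\log J_j$ is the integral of the divergence over $[0,j]$.

Fix a compact set $Q$ of initial conditions. By Lemma 2.1 and $|\dot w_k|\le4\sigma_k$, its image at time $j$ has volume $O(j^N)$. The time-$j$ map is injective, so $\int_QJ_j=O(j^N)$. Hence $\sum_jj^{-N-2}J_j$ is integrable on $Q$, and so finite almost everywhere. At such points $\log J_j\le(N+2)\log j+O(1)$, which gives (7). Countably many compact sets cover the state space. ∎

### 4.2 Task Switching

Put

$$\delta=\max_k\max(\lambda_k,1/\sigma_k)$$

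and assume $\delta\le1$. From now on, $C$ denotes a constant depending only on $N,d,W,\kappa$ and the sites. It never depends on the gains or the trajectory. Terms $O(1)$ may depend on anything except time. Differential inequalities hold almost everywhere.

Fix a trajectory satisfying (7). By Lemma 2.1, we may shift the time origin so that $X$, $v$ and $\varphi$ are bounded by $C$.

Give agent $k$ a *mode* $n_k(t)\in\{0,1\}$, where $1$ stands for the rendezvous task. Initially $n_k=1$ exactly when $m_k<0$. The mode changes to $1$ when $m_k$ falls to $-\frac12$, and to $0$ when $m_k$ rises to $\frac12$. Thus $m_k\ge-\frac12$ in mode $0$ and $m_k\le\frac12$ in mode $1$, which gives

$$|q_k-n_k|\le1-m_k^2,\qquad |\mathbf 1_{\{m_k\le0\}}-n_k|\le\tfrac43(1-m_k^2).\tag{8}$$

**Lemma 4.2.** *The mode $n_k$ changes at most $6\lambda_kT+O(1)$ times in $[0,T]$.*

*Proof.* Drop the index $k$ and put $V=v_1+v_2$. Then

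$$|\dot\beta|=\lambda\frac{|\varphi_1v_2-\varphi_2v_1|}{V^2}\le\lambda\frac{\varphi_1+\varphi_2}V=\lambda+\frac{\dot V}V .$$

Since $V$ is bounded above, $\int_0^T|\dot\beta|\le\lambda T+O(1)$.

A passage of $m$ from $\frac12$ to $-\frac12$ contains a time with $m=\frac12$ and $\dot m\le0$. At that time $\beta\le5/12$, by (2). A passage in the other direction likewise contains a time with $\beta\ge7/12$. The two kinds of passage alternate, so all but two of the mode changes each require variation at least $1/6$ in $\beta$. ∎

Let $S(t)=\{k:n_k(t)=0\}$ be the set of agents pursuing their sites. Define the residual $r$, with rows $r_k$, and the error $E$ by

$$r_k=(1-n_k)(a_k-x_k)+n_k(c_k-x_k),\qquad E=|r|+\sum_k(1-m_k^2).$$

For fixed $S$, the residual is affine in $X$ with linear part $-L_S$, where $L_S=I-\operatorname{diag}(n)W$. If $S\ne\emptyset$, the Perron–Frobenius theorem shows that $\operatorname{diag}(n)W$ has spectral radius below $1$. So there is a unique configuration $X^S$ with $x_k=a_k$ for $k\in S$ and $x_k=c_k$ for $k\notin S$.

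If $|S|=1$, all agents coincide in $X^S$. The kernel of $L_\emptyset=I-W$ is spanned by $\mathbf 1$. With $\operatorname{diam}X=\max_{j,k}|x_j-x_k|$, we therefore have

$$|X-X^S|\le C|r|\ \text{ if }S\neq\emptyset,\qquad \operatorname{diam}X\le C|r|\ \text{ if }|S|\le1 .\tag{9}$$

The next lemma is an average dwell-time argument in the spirit of Hespanha and Morse [3].

**Lemma 4.3.** $E\preceq C\delta$.

*Proof.* By (7), $\sum_k(1-m_k^2)\preceq C\delta$. We have $\dot X=r+f$, where $f_k=(q_k-n_k)(c_k-a_k)$. By (8), $|f|\preceq C\delta$.

Between mode changes, $\dot r=-L_Sr-L_Sf$. For $S\ne\emptyset$, the matrix $e^{-L_St}$ decays exponentially. For $S=\emptyset$, it decays exponentially on the range of $I-W$, which contains the columns of $r$ and of $L_Sf$. On any interval $J$ without a mode change, variation of constants therefore gives

$$\int_J|r|\le C+C\int_J|f| .$$

By Lemma 4.2, $[0,T]$ splits into at most $6N\delta T+O(1)$ such intervals. Summing over them proves the claim. ∎

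We next show that an agent cannot ignore an unfinished task throughout a family of long time windows. The difficulty is that $w_k$ has no a priori bound, so the agent may enter a window very strongly committed. The truncation in the proof handles this.

**Lemma 4.4.** *Let $0<h\le1$. Let $\chi$ be a $\{0,1\}$-valued step function with at most $\nu T+O(1)$ jumps in $[0,T]$. Then*

$$h\chi\preceq C\Big(\chi n_k+(1-n_k)(h-\varphi_{k,2})^++\delta+\frac\nu{\lambda_k}\Big),\tag{10}$$

*with $C$ independent of $h$, $\chi$ and $\nu$. The same holds with $(n_k,\varphi_{k,2})$ replaced by $(1-n_k,\varphi_{k,1})$.*

*Proof.* Drop the index $k$ and put $U=v_1+(h-v_2)^+$. Then

$$U\le C,\qquad h\beta=\beta v_2+\beta(h-v_2)\le U,\qquad \dot U\le\lambda\big(\varphi_1+(h-\varphi_2)^+-U\big).$$

By (2), $\frac d{dt}w^+\le\sigma\big(6\beta-2\cdot\mathbf 1_{\{m>0\}}\big)$. Hence $\Psi=hw^+/\sigma+6U/\lambda$ satisfies

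$$\dot\Psi\le-2h\mathbf 1_{\{m>0\}}+6\varphi_1+6(h-\varphi_2)^+ .$$

Put $b=(1-n)(h-\varphi_2)^++E$. Where $m>0$, (8) gives $n\le\frac43E$. Also $\varphi_1\le C(|r|+n)$, so $\dot\Psi\le-2h+Cb$ there. Where $m\le0$, we have $\dot\Psi\le C$ and $1\le n+\frac43E$. In both cases,

$$\dot\Psi\le-2h+C(n+b).$$

Choose $M=C/\lambda$ so that $6U/\lambda\le M$ at all times. If $\Psi>M$, then $m>0$. It follows that $\frac d{dt}(\Psi-M)^+\le Cb$.

Now consider

$$\Theta=\chi\Psi+(1-\chi)(\Psi-M)^+\ge0 .$$

At a jump of $\chi$, it changes by at most $M$. Between jumps, $\dot\Theta\le-2h\chi+C\chi n+Cb$. Therefore

$$2h\int_0^T\chi\le C\int_0^T(\chi n+b)+M\nu T+O(1),$$

and Lemma 4.3 gives (10).

For the last assertion, exchange the two task indices and change the sign of $m$. The same argument applies, using $\varphi_2\le C(|r|+1-n)$. ∎

**Theorem 4.5.** *Fix $W$, $\kappa$ and arbitrary sites. There are $\delta_0,\eta>0$ with the following property. If $0<\varepsilon\le1$ and the gains satisfy $\delta\le\delta_0\varepsilon^3$, then for almost every initial condition and every $k$, both sets*

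$$\{t:|x_k-a_k|<\varepsilon\}\quad\text{and}\quad\{t:|x_k-c_k|<\varepsilon\}$$

*have lower density at least $\eta\varepsilon^2$.*

*Proof.* Let $f$ be the indicator of the second set, and put $h=\min(1,\kappa)\varepsilon^2/2$. Then $(h-\varphi_{k,2})^+\le f$ and $n_k\le f+|r|/\varepsilon$. Lemma 4.4 with $\chi=1$ and $\nu=0$, together with Lemma 4.3, gives

$$\varepsilon^2\preceq C(f+\delta/\varepsilon).$$

Take $\delta_0\le\min(1,1/(2C))$ and $\eta=1/(2C)$. The first set is treated in the same way, using the last assertion of Lemma 4.4. ∎

### 4.3 Recurrent Rendezvous

Theorem 4.5 still allows the agents to attempt rendezvous at different times. To obtain simultaneous meetings we need a condition on the sites.

**Definition 4.6.** Put

$$\gamma=\min_{|S|\ge2,\ k\in S}|c_k(X^S)-a_k|,\qquad D=\max_{|S|\ge2,\ k\notin S}|x^S_k-a_k| .$$

The sites are *nondegenerate* if $\gamma>0$.

The point $c_k(X^S)$ is a convex combination of the sites $a_j$ with $j\in S$. The weight of $a_j$ is the probability that the Markov chain $W$, started at $k$, first returns to $S$ at $j$. When $|S|\ge2$, irreducibility makes the weight of $a_k$ less than one. Hence almost every choice of sites is nondegenerate. So is every choice in which no site lies in the convex hull of the others, including every regular polygon.

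Nondegeneracy also implies $D>0$. Indeed, if $x_k^S=a_k$ with $k\notin S$, then $X^{S\cup\{k\}}=X^S$ has $c_k=a_k$.

**Theorem 4.7.** *Fix $W$, $\kappa$ and nondegenerate sites. There are $\delta_0,\rho,\eta>0$ with the following property. Let $0<\varepsilon\le1$, let the gains satisfy $\delta\le\delta_0\varepsilon$, and assume at least one of these conditions:*

*(i) $\lambda_{k+1}\le\rho\lambda_k$ for $2\le k\le N-1$;*

*(ii) $\kappa>\dfrac{N-2}2\,\dfrac{D^2}{\gamma^2}$.*

*Then, for almost every initial condition, the set $\{t:\operatorname{diam}X(t)<\varepsilon\}$ has lower density at least $\eta$.*

*Proof.* Let $R=\mathbf 1_{\{|S|\le1\}}$. We show in each case that

$$1\preceq C(R+\delta).\tag{11}$$

This suffices. By (9), $R\le\mathbf 1_{\{\operatorname{diam}X<\varepsilon\}}+C|r|/\varepsilon$. Lemma 4.3 then gives $1\preceq C\big(\mathbf 1_{\{\operatorname{diam}X<\varepsilon\}}+\delta/\varepsilon\big)$, and we take $\delta_0$ small.

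Put $A=D^2/2$, $B=\kappa\gamma^2/2$ and $F=E+R$. We have

$$\varphi_{k,1}\le An_k+CF,\qquad\varphi_{k,2}\ge B(1-n_k)-CF.\tag{12}$$

When $R=1$, this follows from boundedness. When $R=0$, it follows by comparing $X$ with $X^S$ through (9).

*Case (i).* Let $\rho\le1$, $h=\min(1,B)$ and $\chi_k=\prod_{j>k}n_j$. By (12), $(1-n_k)(h-\varphi_{k,2})^+\le CF$. By Lemma 4.2, for $k\ge2$ the function $\chi_k$ has at most $6N\rho\lambda_kT+O(1)$ jumps in $[0,T]$. Since $\chi_kn_k=\chi_{k-1}$, Lemmas 4.3 and 4.4 give

$$\chi_k\preceq C(\chi_{k-1}+R+\delta+\rho),\qquad 2\le k\le N .$$

Now $\chi_N=1$ and $\chi_1\le R$. Iterating gives $1\preceq C_1(R+\delta+\rho)$, with $C_1\ge1$ independent of $\rho$. The choice $\rho=1/(2C_1)$ yields (11).

*Case (ii).* We bound the time that each agent spends in mode $0$. Drop the index $k$. Let $u(t)\in[0,1]$ solve $\dot u=\lambda(n-u)$ with $u(0)=0$, and put

$$V_0=Au+B(1-u),\qquad\beta_0=\frac{Au}{V_0},\qquad U=(v_1-Au)^++\big(B(1-u)-v_2\big)^+ .$$

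By (12), $\dot U\le\lambda(CF-U)$, so $\int_0^tU\le C\int_0^tF+O(1)$. Moreover $V_0\ge\min(A,B)>0$, and

$$V_0(\beta-\beta_0)=\beta\big(B(1-u)-v_2\big)+(1-\beta)(v_1-Au)\le U .$$

Let $\Phi=(Bw^+-Aw^-)/\sigma$. By (2), (8) and the last inequality,

$$
\begin{aligned}
\dot\Phi&=\big(B\mathbf 1_{\{m>0\}}+A\mathbf 1_{\{m\le0\}}\big)(m+6\beta-3)\\
&\le B(1-n)(6\beta_0-2)+An(6\beta_0-4)+C(E+U)\\
&=2\big(An-B(1-n)\big)-\frac{6AB}{\lambda}\,\frac{\dot u}{V_0}+C(E+U).
\end{aligned}
$$

The integral of $\dot u/V_0$ is bounded, because $V_0$ is a positive continuous function of $u\in[0,1]$. At any time $t$ with $m(t)\ge0$ we have $\Phi(t)\ge0$, and therefore

$$\int_0^t\big(B(1-n)-An\big)\le C\int_0^tF+O(1).\tag{13}$$

For an arbitrary $T$, let $t$ be the last time in $[0,T]$ with $m\ge0$, or $t=0$ if there is none. On $(t,T]$, (8) gives $1-n\le\frac43E$. So (13) also holds with $T$ in place of $t$. This says that

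$$1-n_k\preceq\frac A{A+B}+CF .$$

Sum over $k$, and use $|S|\ge2-2R$ and Lemma 4.3. We obtain

$$2-\frac{NA}{A+B}\preceq C(R+\delta).$$

Condition (ii) says exactly that the left side is positive, so (11) follows. ∎

The density $\eta$ and the separation $\rho$ do not depend on the tolerance $\varepsilon$. "Almost every" cannot be replaced by "every", because the equilibrium of Lemma 3.1 exists for all gains.

As an example, take three all-to-all agents with sites equally spaced on the unit circle. Then $D=3/2$ and $\gamma=\sqrt3/2$. Condition (i) asks only that one agent update its values much more slowly than another. Condition (ii) reads $\kappa>3/2$. Thus any increase of the standard weight $3/2$ gives recurrent rendezvous with identical gains, once $\delta$ is small enough.

## 5 Discussion

Theorem 3.2 locates the boundary of the deadlock regime for identical, all-to-all agents. It also shows that the sites affect this boundary only through the number $g_{\max}$.

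Theorems 4.5 and 4.7 together prove the specification proposed in [12]: the team always eventually meets, and each agent always eventually visits its site. This holds to any prescribed tolerance and from almost every initial condition, for suitable gains and nondegenerate sites. The two theorems also cover incomplete communication graphs, which [12] lists as a question for further work.

Several questions remain. We have not proved simultaneous meetings when the gains are identical *and* the weight has its standard value. The regular triangle lies exactly on the boundary of condition (ii). The constants in Section 4 are not optimized, and condition (i) requires a range of value rates that grows rapidly with $N$. Finally, our argument does not describe the asynchronous attractor observed in [12].

## Appendix A. The Jacobian at Deadlock

Both appendices use the setting of Section 3. For the regular polygon, a low-rank reduction of the Jacobian appears in [12, Appendices A and B]. The following reduction applies to arbitrary sites.

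**Lemma A.1.** *A number $\mu\notin\{-1,-y,-\lambda\}$ is an eigenvalue of the Jacobian at $Z_*$ if and only if $P(\mu;s,g)=0$ for some eigenvalue $g$ of $G$.*

*Proof.* Denote first-order variations by hats, and put $\ell_k=|a_k-\bar a|$. Use the variables

$$\xi_k=\hat x_k,\qquad\pi_k=\frac{\ell_k\hat m_k}2,\qquad\zeta_k=\frac{y(1-y)\ell_k}2\left(\frac{\hat v_{k,2}}{v_{k,2}}-\frac{\hat v_{k,1}}{v_{k,1}}\right).$$

Let $\bar\xi$ be the mean of the $\xi_k$. At $Z_*$ we have $\sigma(1-m_k^2)=s$ and $\alpha_k=-(2y-1)/3$. Differentiation gives

$$\frac{\hat\varphi_{k,1}}{\varphi_{k,1}}=-\frac{2e_k\cdot\xi_k}{(1-y)\ell_k},\qquad\frac{\hat\varphi_{k,2}}{\varphi_{k,2}}=\frac{2e_k\cdot(\xi_k-\bar\xi)}{y\ell_k},\qquad\hat\alpha_k=-\frac{(1-\alpha_k^2)\zeta_k}{y(1-y)\ell_k}.$$

Since $3(1-\alpha_k^2)/\big(2y(1-y)\big)=K$, the linearized equations are

$$
\begin{aligned}
\dot\xi_k&=-\xi_k+(1-y)\bar\xi+\pi_ke_k,\\
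\dot\pi_k&=s(\pi_k-K\zeta_k),\\
\tau\dot\zeta_k&=-\zeta_k+e_k\cdot\big(\xi_k-(1-y)\bar\xi\big).
\end{aligned}
$$

For finite $\lambda$ there is one further value coordinate per agent. It does not enter these equations and contributes only the eigenvalue $-\lambda$.

For a solution proportional to $e^{\mu t}$, the first equation determines $\xi$ from $\pi$, and gives $e_k\cdot\bar\xi=(G\pi)_k/(\mu+y)$. The third equation then gives

$$\zeta=\frac1{(1+\tau\mu)(\mu+1)}\left(I-\frac{(1-y)\mu}{\mu+y}G\right)\pi .$$

The second equation becomes $P(\mu;s,G)\pi=0$. This has a nonzero solution exactly when $P(\mu;s,g)=0$ for some eigenvalue $g$ of $G$. ∎

## Appendix B. Roots of the Characteristic Polynomial

Call a polynomial *stable* if all its roots have negative real part.

**Lemma B.1.** *Let $g\in[0,1]$. The polynomial $P(\cdot\,;s,g)$ is stable for $0<s<s_c(g)$. At $s_c(g)$, a simple pair of roots crosses the imaginary axis transversally at $\pm i\sqrt{z(g)}$. For every $s>s_c(g)$, exactly two roots have positive real part.*

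*Proof.* The leading coefficient does not depend on $s$. At $s=0$ the roots are $0$, $-1$, $-y$ and, if $\tau>0$, $-\lambda$. The simple root at zero moves to $-(K-1)s+O(s^2)$. So $P$ is stable for small $s>0$. For $s>0$, zero is never a root, since $P(0)=sy(K-1)$.

Near the imaginary axis, $P=0$ is equivalent to

$$\frac\mu s+H(\mu)=1,\qquad H(\mu)=\frac K{1+\tau\mu}\left[\frac{1-g}{\mu+1}+\frac{gy}{\mu+y}\right].\tag{14}$$

Put $\mu=i\omega$ with $\omega>0$, and $z=\omega^2$. The real part of (14) is (4), and the imaginary part is (5) with $s$ in place of $s_c(g)$. Imaginary roots therefore occur exactly at $s=s_c(g)$, with $z=z(g)$.

The function $\operatorname{Re}H(i\omega)$ is the left side of (4) divided by the right side. Its derivative in $\omega$ is thus negative at the crossing, which means $\operatorname{Im}H'(i\omega)>0$. Hence $1/s+H'(i\omega)\ne0$, and the root is simple. Differentiating (14) gives

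$$\operatorname{Re}\left(\frac{d\mu}{ds}\right)^{-1}=\frac{s^2}\omega\operatorname{Im}H'(i\omega)>0 .$$

The pair crosses to the right, and there is no later crossing. ∎

**Lemma B.2.** *The function $s_c$ is strictly decreasing on $[0,1]$, and $s_c(0)\le1/(1+\tau)$.*

*Proof.* Write $P=\sum_{j=0}^4b_j\mu^j$, so that $b_4=\tau$ and $b_0>0$. Only $b_1$ depends on $g$, and it is affine and strictly decreasing in $g$. By the Routh–Hurwitz criterion, $P$ is stable exactly when

$$b_3>0,\qquad b_1>0,\qquad\Delta:=b_1b_2b_3-b_4b_1^2-b_0b_3^2>0 .$$

This includes the case $\tau=0$, where $b_3=1$. Note that $\Delta$ is concave in $g$. By Lemma B.1 and continuity, $b_1\ge0$ and $\Delta\ge0$ whenever $s\le s_c(g)$.

*Step 1: $s_c(g)<s_c(0)$ for $g>0$.* Fix $s=s_c(0)$. It is enough to show that $\Delta<0$ for $g>0$. If $\tau=0$, then $s=1$ and $\Delta=-Kgy(1-y)<0$.

Let $\tau>0$, and put $z=z(0)$ and $\Lambda=1+\lambda-s$. At $g=0$, the cubic $P/\big(\tau(\mu+y)\big)$ has roots $\pm i\sqrt z$. Hence

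$$(\mu-s)(\mu+1)(\mu+\lambda)+sK\lambda=(\mu+\Lambda)(\mu^2+z).$$

Comparing coefficients gives

$$z=\lambda-s(1+\lambda),\qquad Ks=(1+\lambda)(1-s/\lambda)(1-s).\tag{15}$$

Since $z>0$, we get $s<1/(1+\tau)$. This is the stated bound, and it also shows $\Lambda>0$.

We claim that $z<\frac37\Lambda$. Otherwise $\lambda(4-7s)\ge3+4s$, so that $s<\frac47$ and $\lambda\ge(3+4s)/(4-7s)$. For fixed $s\in(0,1)$, the last expression in (15) increases with $\lambda$. Substituting the lower bound on $\lambda$ gives

$$Ks(4-7s)(3+4s)\ge(7-3s)(3+7s^2)(1-s).$$

Since $K<6.1$, this implies

$$f(s):=21-103.2s+88.5s^2+100.8s^3+21s^4\le0 .$$

But $f$ is convex on $[0,\infty)$, with $f(0.35)>0.35$ and $-0.61<f'(0.35)<0$. Its tangent line at $0.35$ is therefore positive on $[0,\frac47]$, and so is $f$. This contradiction proves the claim.

As $y>7/16>3/7$, we conclude that $z<y\Lambda$. For $g>0$,

$$P/\tau=(\mu+y)(\mu+\Lambda)(\mu^2+z)-sK\lambda g(1-y)\mu .$$

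Put $u=b_1/b_3$. Then $u<z<y\Lambda$, and

$$\Delta=-\tau^3(y+\Lambda)^2(u-z)(u-y\Lambda)<0 .$$

*Step 2: strict monotonicity.* Let $0<g'<g\le1$ and fix $s=s_c(g)$. By Step 1, $P(\cdot\,;s,0)$ is stable. So $b_3>0$, and $b_1$ and $\Delta$ are positive at the parameter $0$. They are nonnegative at the parameter $g$, so by concavity they are positive at $g'$. Hence $P(\cdot\,;s,g')$ is stable, and Lemma B.1 gives $s_c(g)<s_c(g')$. ∎
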